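\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{scenario}{Scenario}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Img}{Im}
\DeclareMathOperator{\Real}{Re}
\newcommand{\Z}{\mathscr Z}
\newcommand{\UD}{\mathscr{U\!D}}
\newcommand{\pf}{\noindent\textbf{Proof}. }
\newcommand{\qed}{\hfill$\blacksquare$\medskip}

\title{State Estimation With Unknown Inputs Over Switching Directed Networks:\\ A Sharp One-Third Overhead for Linear Diffusive Observers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed state estimation is studied for a linear system of order $n$ whose inputs and outputs are only partly known at each node. Yang, Barboni, Rezaee and Parisini gave an observer for switching undirected graphs and, using the left Perron vector, for fixed directed graphs. We ask what it costs to handle graphs that are both switching and directed. We consider linear time-invariant local observers of any order that see the network only through a weighted sum of message differences. A message consists of the state estimate and $\ell$ auxiliary signals, which must vanish asymptotically. The graph is strongly connected at all times, its weights lie between arbitrary prescribed bounds, and the convergence rate must not depend on those bounds. We determine the least $\ell$ exactly from the unstable invariant zeros of the nodes. If an observer of this class exists on even one fixed graph, then $\ell=\lfloor n/3\rfloor$ suffices. This number cannot be lowered for any $n$, even for three nodes switching among three unweighted graphs. No auxiliary signal is needed if all nodes know the same inputs, or if the graphs are balanced. In the balanced case the original observer works exactly when a local rank condition holds and the nodes share no unstable zero with a common direction. In particular, extensive joint detectability is not necessary.
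\end{abstract}

\section{Introduction}
In a large plant, actuators are as dispersed as sensors, and a node that estimates the state often knows only the commands issued at its own location. A distributed unknown input observer (DUIO) reconstructs the whole state at every node from such partial data. Its nodes are usually coupled diffusively: each is driven by the sum of the differences between its neighbours' estimates and its own. This needs no routing and no identification of senders, which makes it attractive when links come and go.

When all inputs are known, distributed observers are available for fixed directed graphs \cite{park,wangmorse,mitra,han} and for several classes of switching directed graphs \cite{split,koo}. For locally unknown inputs, Yang, Barboni, Rezaee and Parisini \cite{yang} designed a DUIO under a local rank condition and a collective condition called extensive joint detectability; see also \cite{cao}. The geometric designs in \cite{zhao25,zhao26} relax the rank condition on undirected graphs; in \cite{zhao25} this is achieved by discontinuous coupling and a known input bound. Necessary and sufficient conditions for discrete-time DUIOs with augmented states on a fixed graph are derived in \cite{disaro} from decentralized control theory.

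The observer of \cite{yang} tolerates switching if the graph is undirected. It tolerates a fixed directed graph if each coupling term is multiplied by the corresponding entry of the left Perron vector. But when links fail in one direction only, the graph is both switching and directed, and its Perron vector is unavailable. It is natural to ask whether the two extensions can be combined. We show that in general they cannot, and we determine how many signals must be added to the messages to combine them.

Throughout, the local observers are linear time-invariant (LTI), of any order, and diffusively coupled, and the added signals must vanish asymptotically. Within this class, the contributions are as follows.
\begin{itemize}
\item If a DUIO exists on some fixed graph, then the observer of \cite{yang}, with suitable gains, works on all switching balanced strongly connected graphs (Theorem~\ref{th:bal}). The exact condition is strictly weaker than extensive joint detectability, so the necessity part of \cite[Theorem~3]{yang} does not hold.
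\item For switching strongly connected directed graphs, with any prescribed weight bounds and a rate independent of them, the least message length is $\max\{n,m^\star\}$. Here $n$ is the order of the system and $m^\star$ is an integer computed from the unstable zeros of the nodes (Theorem~\ref{th:dir}).
\item If a DUIO exists on some fixed graph, then $m^\star\le\lfloor 4n/3\rfloor$, for any number of nodes. Moreover, $m^\star>n$ is possible only if different nodes know different inputs (Theorem~\ref{th:third}). The bound is attained for every $n$, and it remains sharp for unweighted graphs with no rate requirement (Theorem~\ref{th:unw}).
\end{itemize}
The lower bounds do not apply to nodes that tell their neighbours apart, adapt their gains, or are nonlinear.

Several known ideas enter the proofs. The balanced case uses blended dynamics \cite{leeshim}. The directed design uses fixed modes, as in \cite{park,wangmorse,disaro}, and makes each node responsible for part of the state, as in \cite{mitra}. The lower bounds combine an internal model argument \cite{francis} with a multivariable version of the observation that unstable poles and zeros limit the gain margin through the Schwarz--Pick lemma \cite{tannenbaum}.

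Section~\ref{sec:prel} collects notation and tools, and Section~\ref{sec:prob} states the problem. The results are proved in Section~\ref{sec:main}. Section~\ref{sec:ex} works out an example, and Section~\ref{sec:conc} lists open questions.

\section{Preliminaries}\label{sec:prel}
\subsection{Notation}
We write $\mathbb C^+=\{s:\Real s\ge0\}$ and $\mathbf N=\{1,\dots,N\}$, with $N\ge2$. The symbols $\col$, $\diag$, $\otimes$ and $\dagger$ denote vertical stacking, block diagonal stacking, the Kronecker product and the Moore--Penrose inverse. The Euclidean norm is $|\cdot|$, and $\UD(C,A)$ is the undetectable subspace of $(C,A)$. Real subspaces are complexified when needed, and $\mathbb C^n$ is identified with $\mathbb C^n\times\{0\}\subseteq\mathbb C^{n+\ell}$.

\subsection{Graph Theory}
A graph on $\mathbf N$ is given by weights $a_{ij}\ge0$, $i\neq j$, with $a_{ij}>0$ when Node $i$ receives from Node $j$. Its Laplacian is defined by $(\mathcal L\delta)_i=\sum_ja_{ij}(\delta_i-\delta_j)$. The graph is \emph{balanced} if $\mathbf 1_N^\top\mathcal L=0$; undirected graphs are balanced. A strongly connected graph has a positive left Perron vector $r$, which satisfies $r\mathcal L=0$, and the weights $r_ia_{ij}$ are then balanced.

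For $\kappa\ge1$, let $\mathbb G_\kappa$ be the set of strongly connected graphs whose nonzero weights lie in $[1,\kappa]$. Thus $\mathbb G_1$ consists of the unweighted ones. A \emph{network in} $\mathbb G_\kappa$ is a piecewise constant map from $[0,\infty)$ to $\mathbb G_\kappa$ with finitely many switches in each bounded interval. No dwell time is imposed. For $\tau=(\tau_2,\dots,\tau_N)$, the \emph{star} $\mathcal S(\tau)$ has $a_{1j}=\tau_j$ and $a_{j1}=1$ for $j\ge2$, and no other edges.

The following estimate is of a standard kind \cite{moreau}. Since we need uniform constants, it is proved in Appendix~\ref{app}.

\begin{lemma}\label{le:leader}
There are $c,\gamma>0$, depending only on $N$ and $\kappa$, with the following property. On any network in $\mathbb G_\kappa$, for any $o\in\mathbf N$ and $\chi>0$, the scalar equations
\[
\delta_o=0,\qquad \dot\delta_i=\chi\sum_ja_{ij}(t)(\delta_j-\delta_i)\quad(i\ne o)
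\]
imply $|\delta(t)|\le ce^{-\gamma\chi(t-t_0)}|\delta(t_0)|$ for all $t\ge t_0$.
\end{lemma}

\subsection{Two Classical Results}
\begin{lemma}[\cite{rado}]\label{le:rado}
Let $\mathscr R_1,\dots,\mathscr R_N$ be subspaces of a finite-dimensional space, and let $m_i\ge0$ be integers. One can choose $m_i$ vectors from each $\mathscr R_i$, all linearly independent together, if and only if $\sum_{i\in S}m_i\le\dim\sum_{i\in S}\mathscr R_i$ for every $S\subseteq\mathbf N$.
\end{lemma}

\begin{lemma}[\cite{wangdavison}]\label{le:wd}
Consider a real strictly proper LTI system with inputs $\sigma_i$ and outputs $\phi_i$, $i\in\mathbf N$. Suppose that for every $\lambda\in\mathbb C^+$ there is a real static feedback $\sigma_i=W_i\phi_i$ under which $\lambda$ is not an eigenvalue. Then there are proper LTI compensators from $\phi_i$ to $\sigma_i$, $i\in\mathbf N$, that make the closed-loop matrix Hurwitz.
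\end{lemma}

\section{Problem Statement}\label{sec:prob}
As in \cite{yang}, the system is
\begin{equation}\label{eq:sys}
\dot x=Ax+Bu+Dw,\qquad y_i=C_ix,\qquad x\in\mathbb R^n,\quad i\in\mathbf N.
\end{equation}
Node $i$ knows $y_i$ and a subvector $u_i$ of $u$. The other entries of $u$ and the disturbance $w$ form the vector $\acute w_i$, so that $Bu+Dw=B_iu_i+\bar B_i\acute w_i$. The inputs are piecewise continuous and need not be bounded.

A \emph{diffusive observer with $\ell$ auxiliary signals} has the form
\begin{equation}\label{eq:gen}
\begin{aligned}
\dot z_i&=F_iz_i+E_iu_i+L_iy_i+G_i\xi_i,\qquad \xi_i=\sum_ja_{ij}(t)(\pi_j-\pi_i),\\
\pi_i&=\col(\hat x_i,\theta_i)=J_iz_i+H_iy_i .
\end{aligned}
\end{equation}
The matrices are real and constant, and $z_i$ has any finite dimension. The message $\pi_i$ has length $d=n+\ell$, and $e_i=x-\hat x_i$ is the estimation error.

\begin{definition}\label{def:duio}
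Let $\alpha\ge0$. The observer \eqref{eq:gen} is an $\alpha$-DUIO on a network if, for every $i$,
\begin{itemize}
\item $e^{\alpha t}e_i(t)\to0$ and $e^{\alpha t}\theta_i(t)\to0$ for all inputs and initial states;
\item $e^{\alpha t}z_i(t)\to0$ whenever the system is at rest, that is, $x$, $u$ and $w$ vanish identically.
\end{itemize}
A $0$-DUIO is called a DUIO.
\end{definition}

The problem is to find the least $\ell$ for which a single observer works on all networks in $\mathbb G_\kappa$. The answer involves the local rank condition
\begin{equation}\label{eq:rank}
\rank(C_i\bar B_i)=\rank\bar B_i\qquad\text{for all }i\in\mathbf N
\end{equation}
and the spaces of zero directions
\[
\Z_i(\lambda)=\{v\in\mathbb C^n: C_iv=0,\ (\lambda I-A)v\in\Img\bar B_i\}.
\]
If $v\in\Z_i(\lambda)$, the motion $ve^{\lambda t}$ can occur while $u_i$ and $y_i$ vanish. For nonempty $S\subseteq\mathbf N$, put
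\[
\Z_S(\lambda)=\bigcap_{i\in S}\Z_i(\lambda),\qquad \nu(S)=\max_{\lambda\in\mathbb C^+}\dim\Z_S(\lambda).
\]

\begin{definition}\label{def:alloc}
An \emph{allocation} is a vector $(m_1,\dots,m_N)$ of nonnegative integers such that
\begin{equation}\label{eq:alloc}
\sum_{i\notin S}m_i\ge\nu(S)\qquad\text{for every nonempty }S\subseteq\mathbf N.
\end{equation}
The least sum $\sum_im_i$ of an allocation is denoted by $m^\star$.
\end{definition}
An allocation exists exactly when $\nu(\mathbf N)=0$; otherwise we set $m^\star=\infty$. In the design below, $m_i$ is the number of message coordinates for which Node $i$ is the leader.

\section{Observer Design and Communication Bounds}\label{sec:main}
We first treat balanced graphs, where no auxiliary signal is needed. We then find the exact requirement for switching directed graphs, and finally its worst case.

\subsection{Balanced Networks}
Under \eqref{eq:rank}, define as in \cite{chen,yang}
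\[
U_i=\bar B_i(C_i\bar B_i)^\dagger,\qquad M_i=I-U_iC_i,\qquad A_i=M_iA .
\]
Then $U_iC_i\bar B_i=\bar B_i$, and hence $\Ker M_i=\Img\bar B_i$. With $N_i=A_i-K_iC_i$ and $P_i\succ0$, the observer of \cite{yang} reads
\begin{equation}\label{eq:yang}
\dot z_i=N_iz_i+M_iB_iu_i+(K_i+N_iU_i)y_i+\chi r_iP_i^{-1}\xi_i,\qquad \hat x_i=z_i+U_iy_i .
\end{equation}
It has $\ell=0$. Differentiating $e_i=M_ix-z_i$ gives
\begin{equation}\label{eq:yangerr}
\dot e_i=N_ie_i+\chi r_iP_i^{-1}\sum_ja_{ij}(e_j-e_i).
\end{equation}
\emph{Extensive joint detectability} is the condition $\bigcap_i\UD(C_i,A_i)=0$.

\begin{lemma}\label{le:pencil}
Assume \eqref{eq:rank}, and let $R_i(\lambda)=\col(A_i-\lambda I,\,C_i)$. Then $\Z_i(\lambda)=\Ker R_i(\lambda)$. Consequently, the set
\[
\Sigma=\{\lambda\in\mathbb C^+:\Z_i(\lambda)\ne0\text{ for some }i\}
\]
is finite, $\sum_{\lambda\in\Sigma}\dim\Z_i(\lambda)\le n-\rank C_i$, and $\Z_i(\lambda)\subseteq\UD(C_i,A_i)$ for $\lambda\in\mathbb C^+$.
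\end{lemma}

\pf If $C_iv=0$, then $(A_i-\lambda I)v=M_i(A-\lambda I)v$, which vanishes exactly when $(A-\lambda I)v\in\Img\bar B_i$. Thus $\Z_i(\lambda)$ is the part of an eigenspace of $A_i$ that lies in $\Ker C_i$, and the other claims follow. \qed

Every DUIO must contain a copy of these zero directions. Let $F$, $G$ and $J$ be the block diagonal matrices formed from the $F_i$, $G_i$ and $J_i$.

\begin{lemma}\label{le:im}
Let \eqref{eq:gen} be an $\alpha$-DUIO on a fixed graph. Then \eqref{eq:rank} holds. Moreover, if $\Real\lambda\ge-\alpha$, then $\lambda I-F+G(\mathcal L\otimes I_d)J$ is nonsingular, $\Z_{\mathbf N}(\lambda)=0$, and
\begin{equation}\label{eq:im}
\Z_i(\lambda)\subseteq J_i\Ker(\lambda I-F_i)\qquad\text{for all }i\in\mathbf N.
\end{equation}
\end{lemma}

\pf At rest, $\dot z=(F-G(\mathcal L\otimes I_d)J)z$, so nonsingularity follows from Definition~\ref{def:duio}.

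By linearity we may use complex trajectories. Fix $i$, and let $(\lambda I-A)v=\bar B_ig$. Then $x=ve^{\lambda t}$ solves \eqref{eq:sys} with $u_i=0$ and $\acute w_i=ge^{\lambda t}$. By nonsingularity, the observer has a solution of the form $z_j=\zeta_je^{\lambda t}$, $j\in\mathbf N$. Along it, all $e_j$ and $\theta_j$ are constant multiples of $e^{\lambda t}$, so Definition~\ref{def:duio} forces them to vanish. Therefore $\xi_i=0$, and
\begin{equation}\label{eq:reg}
(\lambda I-F_i)\zeta_i=L_iC_iv,\qquad J_i\zeta_i+H_iC_iv=v .
\end{equation}
The case $C_iv=0$ gives \eqref{eq:im}.

If $v\in\Z_{\mathbf N}(\lambda)$, choose for each $i$ a vector $\zeta_i\in\Ker(\lambda I-F_i)$ with $J_i\zeta_i=v$. The stacked vector $\zeta$ satisfies $J\zeta=\mathbf 1_N\otimes v$, so it lies in the kernel of the nonsingular matrix above. Hence $v=0$.

Finally, let $b\in\Img\bar B_i\cap\Ker C_i$, take $v=(\lambda I-A)^{-1}b$, and let $\lambda\to+\infty$. Then $v=b/\lambda+O(\lambda^{-2})$ and $C_iv=O(\lambda^{-2})$. Equation \eqref{eq:reg} gives $v=O(\lambda^{-2})$, so $b=0$. This is \eqref{eq:rank}. \qed

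\begin{theorem}[Balanced networks]\label{th:bal}
The following are equivalent.
\begin{itemize}
\item[(a)] Some diffusive observer, with any $\ell$, is a DUIO on some fixed graph.
\item[(b)] Condition \eqref{eq:rank} holds and $\nu(\mathbf N)=0$.
\item[(c)] Condition \eqref{eq:rank} holds and there are $P_i\succ0$, $K_i$ and $\chi_0$ such that \eqref{eq:yang}, with $r_i=1$ and any $\chi>\chi_0$, is a DUIO on every network of balanced graphs in $\mathbb G_\kappa$, for every $\kappa$.
\end{itemize}
When these hold, $P_i$ and $K_i$ can be chosen to work also on every fixed strongly connected graph, with $r$ its left Perron vector and $\chi$ large enough.
\end{theorem}

\pf Lemma~\ref{le:im} gives (a)$\Rightarrow$(b), and (c)$\Rightarrow$(a) is immediate. Assume (b), and put $C=\col(C_1,\dots,C_N)$.

\emph{Choice of the gains.} Let $\mathscr P$ be the complex affine space of $N$-tuples of symmetric matrices with $\sum_iP_i=I$. Let $\mathscr V$ be the set of points $[v]$ in the complex projective space of $\Ker C$ for which $A_1v,\dots,A_Nv$ are not all equal. If $C=0$, then all $A_i=A$ and $\mathscr V$ is empty. Otherwise $\mathscr V$ is Zariski open in a projective space of dimension at most $n-2$.

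For $b\ne0$, the vector $Pb$ ranges over $\mathbb C^n$ as $P$ ranges over the complex symmetric matrices. Hence, for $[v]\in\mathscr V$, the affine map
\[
(P_i)\mapsto\sum_iP_iA_iv=A_1v+\sum_{i\ge2}P_i(A_i-A_1)v
\]
takes $\mathscr P$ onto $\mathbb C^n$. Consider the variety of triples $([v],\lambda,(P_i))\in\mathscr V\times\mathbb C\times\mathscr P$ with $\sum_iP_iA_iv=\lambda v$. Its dimension is at most $(n-2)+1+(\dim\mathscr P-n)<\dim\mathscr P$, so its projection lies in a proper algebraic subset of $\mathscr P$. The real positive definite tuples form a nonempty open set of the real points of $\mathscr P$, and we choose one outside that subset.

For this tuple, suppose that $Cv=0$ and $\sum_iP_iA_iv=\lambda v$ with $v\neq0$. Then $[v]\notin\mathscr V$, so $A_iv=\lambda v$ for all $i$. By Lemma~\ref{le:pencil}, $v\in\Z_{\mathbf N}(\lambda)$, and hence $\lambda\notin\mathbb C^+$. Thus $(C,\sum_iP_iA_i)$ is detectable. Since each $P_i$ is invertible, there are $K_i$ for which
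\[
\bar N=\sum_iP_iN_i=\sum_iP_iA_i-\sum_iP_iK_iC_i
\]
is Hurwitz.

\emph{Stability.} Put $\omega=\sum_iP_ie_i$ and $\delta_i=e_i-\omega$, so that $\sum_iP_i\delta_i=0$. On a balanced graph, \eqref{eq:yangerr} gives $\dot\omega=\bar N\omega+\sum_iP_iN_i\delta_i$ and
\[
\frac{d}{dt}\sum_i\delta_i^\top P_i\delta_i=2\sum_i\delta_i^\top P_iN_i(\omega+\delta_i)-\chi\sum_{i,j}a_{ij}|\delta_i-\delta_j|^2 .
\]
The last sum is positive definite on the subspace $\sum_iP_i\delta_i=0$. There are finitely many edge sets and the nonzero weights are at least $1$, so it is at least $c_1|\delta|^2$ with $c_1>0$ independent of the graph. Let $X\succ0$ solve $\bar N^\top X+X\bar N=-I$. Then $V=\omega^\top X\omega+\sum_i\delta_i^\top P_i\delta_i$ satisfies
\[
\dot V\le-|\omega|^2+c_2|\omega||\delta|-(\chi c_1-c_2)|\delta|^2 ,
\]
where $c_2$ is independent of $\chi$ and of the graph. This is negative definite for large $\chi$. Since $z_i=-e_i$ at rest, (c) follows. For the last assertion, apply the same argument to the balanced weights $r_ia_{ij}$. \qed

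\begin{remark}\em
By Lemma~\ref{le:pencil}, extensive joint detectability implies $\nu(\mathbf N)=0$. The converse fails, as Scenario~\ref{sc:1} shows. The necessity proof of \cite[Theorem~3]{yang} takes $v$ with $C_iv=0$ and $A_iv=\mu_iv$, and treats $\mathbf 1_N\otimes v$ as a mode of \eqref{eq:yangerr}. It is a mode only if the $\mu_i$ coincide. \hfill$\triangleleft$
\end{remark}

\subsection{Switching Directed Networks}
The lower bound uses only stars. Let $\mathcal L(\tau)$ be the Laplacian of $\mathcal S(\tau)$, and define
\begin{equation}\label{eq:p}
p(s,\tau)=\det\big(sI-F+G(\mathcal L(\tau)\otimes I_d)J\big).
\end{equation}
The part of this matrix that depends on $\tau$ is linear in $\tau$ and has rank at most $d$. Hence $p$ has total degree at most $d$ in $\tau$. The next lemma restricts the monomials that can occur in $p(\lambda,\cdot)$. The lemma after it shows that robust stability ties together the polynomials $p(\lambda,\cdot)$ for different $\lambda$.

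\begin{lemma}\label{le:supp}
Suppose that \eqref{eq:im} holds at $\lambda$ and that $\tau_2^{m_2}\cdots\tau_N^{m_N}$ has a nonzero coefficient in $p(\lambda,\cdot)$. Put $m_1=d-\sum_{j\ge2}m_j\geq 0$. Then $\sum_{i\notin S}m_i\ge\dim\Z_S(\lambda)$ for every nonempty $S\subseteq\mathbf N$.
\end{lemma}

\pf Each matrix $\col(\lambda I-F_i,J_i)$ is injective, since otherwise $p(\lambda,\cdot)$ would vanish identically. So $\Theta_i=\lambda I-F_i+G_iJ_i$ is invertible for some complex $G_i$, and hence for a dense set of them. A small change of the $G_i$ preserves both hypotheses. We may therefore assume that all $\Theta_i$ are invertible.

Put $Y_i=I_d-J_i\Theta_i^{-1}G_i$. If $v=J_i\zeta$ with $F_i\zeta=\lambda\zeta$, then $\Theta_i\zeta=G_iv$, so $Y_iv=0$. By \eqref{eq:im}, $Y_i$ annihilates $\Z_i(\lambda)$.

Let $Y=\sum_{j\ge2}\tau_jY_j$. In \eqref{eq:p} at $s=\lambda$, the Schur complement of the blocks $j\ge2$ is
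\[
\lambda I-F_1+G_1YJ_1=\Theta_1+G_1(Y-I)J_1 .
\]
By Sylvester's determinant identity, its determinant is $\det\Theta_1\,\det(I+(I-Y_1)(Y-I))$. Therefore
\[
p(\lambda,\tau)=\det\Big(Y_1+\sum_{j\ge2}\tau_j(I-Y_1)Y_j\Big)\prod_{i\in\mathbf N}\det\Theta_i .
\]
Expand the first factor by multilinearity in its $d$ rows. The given monomial can occur only if there are $d$ independent rows, of which $m_1$ come from $Y_1$ and $m_j$ come from $(I-Y_1)Y_j$. The rows associated with $i\in S$ annihilate $\Z_S(\lambda)$. Hence $\sum_{i\in S}m_i\le d-\dim\Z_S(\lambda)$, as claimed. \qed

\begin{lemma}\label{le:harnack}
Let $\mathcal T\subseteq\mathbb R^{N-1}$ be convex and let $\mathbb H=\{s:\Real s>-\alpha\}$. Let $p(s,\tau)$ be a polynomial of total degree at most $d$ in $\tau$ with no zero on $\mathbb H\times\mathcal T$. Then, for $\lambda,\mu\in\mathbb H$ and $\tau,\tau'\in\mathcal T$,
\begin{equation}\label{eq:harnack}
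|p(\lambda,\tau)\,p(\mu,\tau')|\le\Gamma^{2d}\,|p(\lambda,\tau')\,p(\mu,\tau)|,
\end{equation}
where $\Gamma=(1+\varrho)/(1-\varrho)$ and $\varrho=|\lambda-\mu|/|\lambda+\bar\mu+2\alpha|<1$.
\end{lemma}

\pf On the convex set $\mathbb H\times\mathcal T$, the function $p$ has a continuous logarithm, which is holomorphic in $s$. Let $f(s)=\log p(s,\tau)-\log p(s,\tau')$. For fixed $s$, the restriction of $p$ to the segment from $\tau'$ to $\tau$ is a univariate polynomial of degree at most $d$ with no zero on that segment. The argument of each linear factor changes by less than $\pi$ along the segment. So the imaginary part of $f(s)$ lies in $(-d\pi,d\pi)$, and $g=\exp(f/(2d))$ maps $\mathbb H$ into the open right half-plane. The Schwarz--Pick lemma gives
\[
|g(\lambda)|-|g(\mu)|\le|g(\lambda)-g(\mu)|\le\varrho\,|g(\lambda)+\overline{g(\mu)}|\le\varrho\,(|g(\lambda)|+|g(\mu)|).
\]
Thus $|g(\lambda)|\le\Gamma|g(\mu)|$. Raising this to the power $2d$ gives \eqref{eq:harnack}. \qed

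The constant in \eqref{eq:harnack} does not depend on the degree of $p$ in $s$. This is why observers of higher order cannot escape the lower bound.

\begin{theorem}[Switching directed networks]\label{th:dir}
For every $\ell\ge0$, the following are equivalent.
\begin{itemize}
\item[(a)] There is $\alpha>0$ such that, for every $\kappa$, some diffusive observer with $\ell$ auxiliary signals is an $\alpha$-DUIO on all networks in $\mathbb G_\kappa$.
\item[(b)] The same holds for just the fixed stars $\mathcal S(\tau)$, $\tau\in[1,\kappa]^{N-1}$.
\item[(c)] Condition \eqref{eq:rank} holds and $m^\star\le n+\ell$.
\end{itemize}
Under (c), the observers in (a) can be chosen so that only one scalar gain depends on $\kappa$.
\end{theorem}

\pf The implication (a)$\Rightarrow$(b) is immediate.

\emph{(Necessity)} Assume (b). Lemma~\ref{le:im} gives \eqref{eq:rank}, so $\Sigma$ is finite. If $\Sigma$ is empty, then $m^\star=0$. Otherwise, let $p_\kappa$ be the polynomial \eqref{eq:p} of the observer chosen for $\kappa=1,2,\dots$. By Lemma~\ref{le:im}, this observer satisfies \eqref{eq:im} on $\Sigma$, and $p_\kappa$ has no zero on $\mathbb H\times[1,\kappa]^{N-1}$. Also $\Sigma\subset\mathbb H$, because $\alpha>0$.

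For each $\lambda\in\Sigma$, scale $p_\kappa(\lambda,\cdot)$ so that its coefficient vector has norm one. Along a subsequence, these polynomials converge to nonzero polynomials $q_\lambda$, $\lambda\in\Sigma$. Inequality \eqref{eq:harnack} is unaffected by the scaling, and $\Gamma$ does not depend on $\kappa$. Hence, for $\lambda,\mu\in\Sigma$,
\[
|q_\lambda(\tau)q_\mu(\tau')|\le\Gamma^{2d}|q_\lambda(\tau')q_\mu(\tau)|\qquad\text{for all }\tau,\tau'\in[1,\infty)^{N-1}.
\]
Fix $\tau'$ at which no $q_\lambda$ vanishes. We obtain a constant $c$ such that $|q_\lambda|\le c|q_\mu|$ on $[1,\infty)^{N-1}$ for all $\lambda,\mu\in\Sigma$.

Now substitute $\tau_j=t^{(d+1)^j}$ and let $t\to\infty$. Distinct monomials of degree at most $d$ become distinct powers of $t$. The resulting polynomials in $t$ have comparable moduli, so they have the same degree. Consequently one monomial $\tau_2^{m_2}\cdots\tau_N^{m_N}$ occurs in every $q_\lambda$. For some $\kappa$, it then occurs in $p_\kappa(\lambda,\cdot)$ for all $\lambda\in\Sigma$. By Lemma~\ref{le:supp}, it defines an allocation with sum $d$. Thus $m^\star\le n+\ell$.

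\emph{(Sufficiency)} Assume (c). Append to \eqref{eq:sys} an unmeasured state $x'\in\mathbb R^\ell$ with $\dot x'=-x'$. This changes neither \eqref{eq:rank} nor the spaces $\Z_i(\lambda)$, $\lambda\in\mathbb C^+$. Taking $x'(0)=0$ turns a DUIO for the enlarged system into a DUIO with $\ell$ auxiliary signals for the original one. We may thus assume $\ell=0$. After increasing $m_1$ if necessary, we have an allocation with $\sum_im_i=n$.

\emph{Step 1: the observer.} Partition $I_n=\col(Q_1,\dots,Q_N)$, where $Q_i$ has $m_i$ rows, and put $\Pi_i=I-Q_i^\top Q_i$. Node $i$ runs
\begin{equation}\label{eq:new}
\begin{aligned}
\dot z_i&=A_i\hat x_i+M_iB_iu_i+h_i,& \hat x_i&=z_i+U_iy_i,\\
\dot\phi_i&=-\phi_i+\col(h_i,\ y_i-C_i\hat x_i),\qquad& h_i&=\chi\Pi_i\xi_i+Q_i^\top\sigma_i,
\end{aligned}
\end{equation}
where $\sigma_i\in\mathbb R^{m_i}$ is the output of a proper LTI compensator with input $\phi_i$. This is a diffusive observer, and $\dot e_i=A_ie_i-h_i$. Node $i$ leads the coordinates selected by $Q_i$ and follows its neighbours in the others.

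Introduce $\omega=\col(Q_1e_1,\dots,Q_Ne_N)$, $\delta_i=e_i-\omega$ and $\psi_i=\phi_i+\col(e_i,0)$. Then $Q_i\delta_i=0$, and
\begin{equation}\label{eq:slow}
Q_i\dot\omega=Q_iA_ie_i-\sigma_i,\qquad \dot\psi_i=-\phi_i+\col(A_ie_i,C_ie_i),\qquad \phi_i=\psi_i-\col(e_i,0).
\end{equation}
Neither $\chi$ nor the graph appears in \eqref{eq:slow}.

\emph{Step 2: the compensators.} Setting all $e_i=\omega$ in \eqref{eq:slow} gives a strictly proper system with state $(\omega,\psi)$, inputs $\sigma_i$ and outputs $\phi_i$. Fix $\lambda\in\mathbb C^+$. Under $\sigma_i=W_i\phi_i$, an eigenvector for $\lambda$ satisfies $(\lambda+1)\phi_i=R_i(\lambda)\omega$. Hence $\omega\ne0$, and
\[
X_iR_i(\lambda)\,\omega=0\quad\text{for all }i,\qquad X_i=\begin{bmatrix}Q_i&0\end{bmatrix}-\frac{W_i}{\lambda+1}.
\]
By Lemma~\ref{le:pencil}, the rows of the matrices $R_i(\lambda)$, $i\in S$, span a space of dimension $n-\dim\Z_S(\lambda)$. By \eqref{eq:alloc}, this is at least $\sum_{i\in S}m_i$. Lemma~\ref{le:rado} therefore gives complex $X_i$ for which the square matrix $\col(X_1R_1(\lambda),\dots,X_NR_N(\lambda))$ is nonsingular. Its determinant is thus a nonzero polynomial in the entries of the $W_i$, so it is nonzero for some real $W_i$. For these, $\lambda$ is not an eigenvalue. Lemma~\ref{le:wd} provides stabilizing compensators, which we fix.

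\emph{Step 3: the gain.} Let $\eta$ collect $\omega$, $\psi$ and the compensator states. The full error system is
\[
\dot\eta=\Phi\eta+\Phi'\delta,\qquad \dot\delta_i=\chi\Pi_i\sum_ja_{ij}(t)(\delta_j-\delta_i)+f_i,
\]
where $\Phi$ is Hurwitz and $f_i=A_ie_i-Q_i^\top\sigma_i-\dot\omega$ is a linear function of $(\eta,\delta)$ with $Q_if_i=0$. The maps $\Phi$, $\Phi'$ and $f_i$ are independent of $\chi$ and of the graph. When $f=0$, each coordinate of the $\delta$-equation is the system of Lemma~\ref{le:leader}, with $o$ the leader of that coordinate.

Choose $\beta>0$ such that $\Phi+\beta I$ is Hurwitz, and write $\|g\|_T=\sup_{0\le t\le T}e^{\beta t}|g(t)|$. For $\gamma\chi>\beta$, variation of constants gives
\[
\|\eta\|_T\le c_1\big(|\eta(0)|+\|\delta\|_T\big),\qquad
\|\delta\|_T\le c_2|\delta(0)|+\frac{c_2}{\gamma\chi-\beta}\big(\|\eta\|_T+\|\delta\|_T\big).
\]
Here $c_1$ and $c_2$ are independent of $T$, of $\chi$ and of the network in $\mathbb G_\kappa$. If $\gamma\chi>\beta+c_2(c_1+1)$, both norms are bounded uniformly in $T$. At rest, all observer states are linear functions of $(\eta,\delta)$. So (a) holds with $\alpha=\beta/2$, and only $\chi$ depends on $\kappa$. \qed

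\begin{remark}\em
The necessity proof uses $\alpha>0$ only to ensure $\Sigma\subset\mathbb H$. If $\Sigma$ does not meet the imaginary axis, the theorem therefore remains true with $\alpha=0$ in (a) and (b). \hfill$\triangleleft$
\end{remark}

\subsection{The Worst-Case Number of Auxiliary Signals}
Under \eqref{eq:rank}, Theorem~\ref{th:dir} shows that the least number of auxiliary signals is $\max\{0,m^\star-n\}$. The worst case is built from the following two-node system, in which $0<\mu_1<\mu_2$:
\begin{equation}\label{eq:ex}
A=\begin{bmatrix}\mu_2&0&1\\0&\mu_1&1\\0&0&0\end{bmatrix},\qquad
\bar B_i=\begin{bmatrix}1\\1\\-\mu_i\end{bmatrix},\qquad
C_1=\begin{bmatrix}1&0&0\end{bmatrix},\quad C_2=\begin{bmatrix}0&1&0\end{bmatrix}.
\end{equation}
Here $B=\begin{bmatrix}\bar B_2&\bar B_1\end{bmatrix}$, there is no disturbance, and Node $i$ knows the $i$th input. We have $C_i\bar B_i=1$ and
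\[
A_1=\begin{bmatrix}0&0&0\\-\mu_2&\mu_1&0\\\mu_1\mu_2&0&\mu_1\end{bmatrix},\qquad
A_2=\begin{bmatrix}\mu_2&-\mu_1&0\\0&0&0\\0&\mu_1\mu_2&\mu_2\end{bmatrix}.
\]
Thus $A_i$ acts as $\mu_iI$ on the plane $\Ker C_i$. It follows that $\Z_i(\mu_i)=\Ker C_i$, and $\Z_i(\lambda)=0$ for $\lambda\ne\mu_i$.

\begin{theorem}[Sharp overhead]\label{th:third}
Assume \eqref{eq:rank} and $\nu(\mathbf N)=0$. Then
\[
m^\star\le n+\lfloor n/3\rfloor ,
\]
and for every $n\ge1$ equality holds for some such system with two nodes. Moreover, $m^\star\le n$ in each of the following cases:
\begin{itemize}
\item[(i)] the spaces $\Img\bar B_i$ are all equal, as when all nodes know the same inputs;
\item[(ii)] $\nu(\{i\})\le\max_j\rank C_j$ for every $i$;
\item[(iii)] the system is extensively jointly detectable.
\end{itemize}
\end{theorem}

\pf Put $\rho_i=\rank C_i$, and number the nodes so that $\rho_1$ is the largest. Define
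\[
m_1=\max_{j\in\mathbf N,\ \lambda\in\mathbb C^+}\big(\dim\Z_j(\lambda)-\dim\Z_{\{1,j\}}(\lambda)\big).
\]
For $j\ge2$, define $m_j=\sum_{\lambda\in\Sigma}m_j(\lambda)$, where
\[
m_j(\lambda)=\dim\Z_{\{1,\dots,j-1\}}(\lambda)-\dim\Z_{\{1,\dots,j\}}(\lambda).
\]
We claim that this is an allocation. Fix $\lambda\in\Sigma$ and a nonempty $S$. For each $j\ge2$, choose $m_j(\lambda)$ linear functionals that vanish on $\Z_j(\lambda)$ and whose common kernel in $\Z_{\{1,\dots,j-1\}}(\lambda)$ is $\Z_{\{1,\dots,j\}}(\lambda)$. Since $\Z_{\mathbf N}(\lambda)=0$, these functionals together are injective on $\Z_1(\lambda)$. Those with $j\in S$ vanish on $\Z_{S\cup\{1\}}(\lambda)$, and so
\[
\sum_{j\ge2,\ j\notin S}m_j\ge\dim\Z_{S\cup\{1\}}(\lambda).
\]
This proves the claim if $1\in S$. If $1\notin S$, pick $j\in S$. The quotient $\Z_S(\lambda)/\Z_{S\cup\{1\}}(\lambda)$ embeds in $\Z_j(\lambda)/\Z_{\{1,j\}}(\lambda)$, so its dimension is at most $m_1$. The claim follows in this case too.

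The sum of the $m_j$, $j\ge2$, telescopes to $\sum_{\lambda\in\Sigma}\dim\Z_1(\lambda)$. By Lemma~\ref{le:pencil},
\begin{equation}\label{eq:greedy}
m^\star\le n+(m_1-\rho_1).
\end{equation}
Let $j$ and $\lambda$ attain the maximum that defines $m_1$. The map $v\mapsto((\lambda I-A)v,\,C_1v)$ takes $\Z_j(\lambda)$ into $\Img\bar B_j\times\Img C_1$, and its kernel lies in $\Z_1(\lambda)$. Since $\rank\bar B_j\le\rho_j$ by \eqref{eq:rank}, we get $m_1\le\rho_j+\rho_1$. Also $m_1\le\dim\Ker C_j=n-\rho_j$. As $\rho_1\ge\rho_j$, these give
\[
m_1-\rho_1\le\rho_j,\qquad m_1-\rho_1\le n-2\rho_j .
\]
Twice the first inequality plus the second gives $3(m_1-\rho_1)\le n$. With \eqref{eq:greedy}, this proves the bound.

For equality, write $n=3k+k'$ with $0\le k'\le2$. Take the direct sum of $k$ copies of \eqref{eq:ex} on the same two nodes. Add $k'$ unactuated states $\dot x'=\mu_1x'$, measured by Node~2 only. Then \eqref{eq:rank} holds and Node $i$ has no zero other than $\mu_i$, so $\nu(\mathbf N)=0$. Furthermore,
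\[
m^\star=\nu(\{1\})+\nu(\{2\})=(2k+k')+2k=n+k.
\]

In case (i), $\Z_j(\lambda)\cap\Ker C_1\subseteq\Z_1(\lambda)$, so $m_1\le\rho_1$. In case (ii), $m_1\le\rho_1$ is immediate. Both cases then follow from \eqref{eq:greedy}. In case (iii), the annihilators of the spaces $\UD(C_i,A_i)$ span the dual of $\mathbb R^n$. Choose a basis from their union, with $m_i'$ members taken from the $i$th annihilator. By Lemma~\ref{le:pencil}, the members with $i\in S$ vanish on $\Z_S(\lambda)$ for $\lambda\in\mathbb C^+$. Hence $(m_i')$ is an allocation with sum $n$. \qed

The lower bound in Theorem~\ref{th:dir} uses arbitrarily unequal weights. The worst case does not need them: it already occurs for the unweighted graphs considered in \cite{yang}. On three nodes, let $\mathcal G_1$ be the complete unweighted graph. For $j=2,3$, let $\mathcal G_j$ be obtained from $\mathcal G_1$ by setting $a_{1j}=0$. All three graphs are strongly connected.

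\begin{theorem}[Unweighted networks]\label{th:unw}
For every $n\ge3$ there is a three-node system of order $n$, satisfying \eqref{eq:rank} and $\nu(\mathbf N)=0$, for which no diffusive observer with $\ell<\lfloor n/3\rfloor$ is a DUIO on all networks that switch among $\mathcal G_1,\mathcal G_2,\mathcal G_3$.
\end{theorem}

\pf Take the extremal system of Theorem~\ref{th:third} with $\mu_1=1$ and $\mu_2=1+\varepsilon$, and give Node~3 the same data as Node~2. Write $\nu_i=\nu(\{i\})$, so that $\nu_1+\nu_2=n+\lfloor n/3\rfloor$. Suppose that the theorem fails. Then there are a fixed $d<\nu_1+\nu_2$ and a sequence $\varepsilon\to0$ along which such observers exist with messages of length $d$.

For $\tau\in[1,2]$, consider the graph with $a_{12}=a_{13}=\tau/2$ and all other weights equal to $1$. It is the convex combination of $\mathcal G_1,\mathcal G_2,\mathcal G_3$ with coefficients $\tau-1$, $1-\tau/2$, $1-\tau/2$. Let $\Psi(\tau)$ be the state matrix of the observer at rest on this graph. Periodic switching with these duty ratios and period $T$ has monodromy matrix $I+T\Psi(\tau)+O(T^2)$. If $\Psi(\tau)$ had an eigenvalue with positive real part, this matrix would have spectral radius greater than one for small $T$. Hence $p(s,\tau)=\det(sI-\Psi(\tau))$ has no zero with $\Real s>0$ and $\tau\in[1,2]$.

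Next, merge Nodes 2 and 3 into one node with message $\pi'=(\pi_2+\pi_3)/2$. On the averaged graph,
\[
\xi_1=\tau(\pi'-\pi_1),\qquad \xi_2=\pi_1-\pi'-\tfrac32(\pi_2-\pi_3),\qquad \xi_3=\pi_1-\pi'+\tfrac32(\pi_2-\pi_3).
\]
So $p$ is the polynomial \eqref{eq:p} of a two-node star whose second node has the matrices
\[
F'=\diag(F_2,F_3)-\tfrac32\col(G_2,-G_3)\begin{bmatrix}J_2&-J_3\end{bmatrix},\qquad
G'=\col(G_2,G_3),\qquad J'=\tfrac12\begin{bmatrix}J_2&J_3\end{bmatrix}.
\]
Lemma~\ref{le:im}, applied on $\mathcal G_1$, gives \eqref{eq:im} for the three nodes. The merged node inherits \eqref{eq:im}: if $F_j\zeta_j=\lambda\zeta_j$ and $J_j\zeta_j=v$ for $j=2,3$, then $\zeta'=\col(\zeta_2,\zeta_3)$ satisfies $F'\zeta'=\lambda\zeta'$ and $J'\zeta'=v$. By Lemma~\ref{le:supp}, $p(\mu_1,\cdot)$ is divisible by $\tau^{\nu_1}$, and $p(\mu_2,\cdot)$ has degree at most $d-\nu_2<\nu_1$.

Normalize these two real polynomials, and pass to nonzero limits $q_1,q_2$ along a subsequence. Then $\deg q_1\ge\nu_1>\deg q_2$. On the other hand, Lemma~\ref{le:harnack} applies with $\alpha=0$ and $\Gamma=1+\varepsilon\to1$. Using it also with $\tau$ and $\tau'$ exchanged, we obtain
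\[
|q_1(\tau)q_2(\tau')|=|q_1(\tau')q_2(\tau)|\qquad\text{for }\tau,\tau'\in[1,2].
\]
So $q_1^2$ is a nonzero multiple of $q_2^2$, which contradicts $\deg q_1>\deg q_2$. \qed

\section{Illustrative Example}\label{sec:ex}
Consider \eqref{eq:ex} with $\mu_1=1$ and $\mu_2=2$. Here $n=3$ and $m^\star=4$. The calculations below are in closed form.

\begin{scenario}[Undirected graph]\label{sc:1}\em
Since $\UD(C_i,A_i)=\Ker C_i$, both undetectable subspaces contain $v=\col(0,0,1)$, and extensive joint detectability fails. The design inequality $\sum_i(N_i^\top P_i+P_iN_i)\prec0$ of \cite{yang} is infeasible as well, because $N_iv=\mu_iv$ for every $K_i$. Nevertheless, take
\[
P_1=\frac14\begin{bmatrix}2&0&-1\\0&2&0\\-1&0&2\end{bmatrix},\qquad P_2=I-P_1,\qquad
K_1=\begin{bmatrix}46\\-2\\76\end{bmatrix},\qquad K_2=\begin{bmatrix}-1\\3\\2\end{bmatrix}.
\]
Then
\[
N_1=\begin{bmatrix}-46&0&0\\0&1&0\\-74&0&1\end{bmatrix},\qquad N_2=\diag(2,-3,2),\qquad
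\bar N=\frac14\begin{bmatrix}-14&0&1\\0&-4&0\\-100&0&6\end{bmatrix}.
\]
The matrix $\bar N$ has characteristic polynomial $(s+1)^3$. By the proof of Theorem~\ref{th:bal}, the observer \eqref{eq:yang} is a DUIO for $a_{12}=a_{21}=r_1=r_2=1$ and all large $\chi$.
\end{scenario}

\begin{scenario}[Directed graph, no auxiliary signal]\em
Keep these gains and $r_i=1$, but let $a_{12}=\tau$ and $a_{21}=1$. As $\chi\to\infty$, three poles tend to the roots of $\det(P_1(sI-N_1)+\tau P_2(sI-N_2))$. Up to a constant, this determinant is
\[
\big[(1+\tau)s+3\tau-1\big]\big[(3\tau^2+10\tau+3)s^2+(135-91\tau-12\tau^2)s+12\tau^2+142\tau-138\big].
\]
For $\tau>0$, it is Hurwitz only on an interval that is approximately $(0.903,1.271)$. Its values at $s=1$ and $s=2$ are $4\tau^2(3\tau+61)$ and $144(5\tau+1)$. They have no monomial in common, in agreement with Lemma~\ref{le:supp}. By Theorem~\ref{th:dir} and the remark after it, there is a finite $\kappa$ such that no diffusive observer with $\ell=0$, of any order, works for all $\tau\in[1,\kappa]$.
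\end{scenario}

\begin{scenario}[Directed graph, one auxiliary signal]\em
A simplified form of \eqref{eq:new} shows what the extra signal does. Node $i$ estimates the $i$th coordinate directly from $y_i$, and the other node follows it. By output injection, the errors $\epsilon_i$ in the third coordinate can be decoupled from the others. With $k_1=\chi a_{12}$ and $k_2=\chi a_{21}$, the nodes can then impose
\[
\begin{aligned}
\dot\epsilon_1&=\epsilon_1+4\theta_1,&\dot\theta_1&=k_1(\theta_2-\theta_1),\\
\dot\epsilon_2&=2\epsilon_2+k_2(\epsilon_1-\epsilon_2),\qquad&\dot\theta_2&=-7\theta_2+k_2(\epsilon_1-\epsilon_2).
\end{aligned}
\]
Thus Node 2 follows Node 1 and reports, through $\theta_2$, the effort that this takes. For fixed weights, the characteristic polynomial is
\[
(s-1)(s+7)(s+k_1)(s+k_2-2)-4k_1k_2(s-2).
\]
As $\chi\to\infty$, two roots tend to $-1$ and the other two are asymptotic to $-k_1$ and $-k_2$, whatever the ratio $a_{12}/a_{21}$.
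\end{scenario}

\section{Conclusions and Future Work}\label{sec:conc}
For LTI diffusive observers with vanishing auxiliary signals, balanced networks never require more than the exchange of state estimates. Switching directed networks can require more, but only when the nodes know different inputs. For arbitrary weight bounds and a uniform rate, the exact number of additional signals is $\max\{0,m^\star-n\}$, and its largest value over solvable systems of order $n$ is $\lfloor n/3\rfloor$.

Three questions remain. We do not know whether the compensators in \eqref{eq:new} can always be replaced by static gains. When $m^\star>n+\ell$, we have not found the largest tolerable $\kappa$. Finally, auxiliary signals that are not required to vanish may lead to a different count.

\begin{thebibliography}{99}\small
\bibitem{park} S. Park and N. C. Martins, ``Design of distributed LTI observers for state omniscience,'' \emph{IEEE Trans. Autom. Control}, vol.~62, pp.~561--576, 2017.
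\bibitem{wangmorse} L. Wang and A. S. Morse, ``A distributed observer for a time-invariant linear system,'' \emph{IEEE Trans. Autom. Control}, vol.~63, pp.~2123--2130, 2018.
\bibitem{mitra} A. Mitra and S. Sundaram, ``Distributed observers for LTI systems,'' \emph{IEEE Trans. Autom. Control}, vol.~63, pp.~3689--3704, 2018.
\bibitem{han} W. Han, H. L. Trentelman, Z. Wang, and Y. Shen, ``A simple approach to distributed observer design for linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~64, pp.~329--336, 2019.
\bibitem{split} L. Wang, J. Liu, B. D. O. Anderson, and A. S. Morse, ``Split-spectrum based distributed state estimation for linear systems,'' arXiv:2210.01232, 2022.
\bibitem{koo} S. Koo, J. G. Lee, and H. Shim, ``On stability of a distributed observer over switching networks: The case of commutative coupling,'' arXiv:2609.26065, 2026.
\bibitem{yang} G. Yang, A. Barboni, H. Rezaee, and T. Parisini, ``State estimation using a network of distributed observers with unknown inputs,'' arXiv:2110.05078; \emph{Automatica}, vol.~146, 110631, 2022. All references to statements and proofs are to the arXiv version of October 2021.
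\bibitem{cao} G. Cao and J. Wang, ``Distributed unknown input observer,'' \emph{IEEE Trans. Autom. Control}, vol.~68, pp.~8244--8251, 2023.
\bibitem{zhao25} R. Zhao, G. Yang, T. Parisini, and B. Chen, ``Distributed unknown input observer design with relaxed conditions: Theory and application to vehicle platooning,'' arXiv:2509.08783, 2025.
\bibitem{zhao26} R. Zhao, G. Yang, T. Parisini, and B. Chen, ``Distributed unknown input observer design: A geometric approach,'' arXiv:2603.18335, 2026.
\bibitem{disaro} G. Disar\`o, G. Fattore, and M. E. Valcher, ``Distributed state estimation for discrete-time LTI systems in the presence of unknown inputs,'' 2025, research.unipd.it/handle/11577/3561794.
\bibitem{leeshim} J. G. Lee and H. Shim, ``A tool for analysis and synthesis of heterogeneous multi-agent systems under rank-deficient coupling,'' \emph{Automatica}, vol.~117, 108952, 2020.
\bibitem{francis} B. A. Francis and W. M. Wonham, ``The internal model principle of control theory,'' \emph{Automatica}, vol.~12, pp.~457--465, 1976.
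\bibitem{tannenbaum} A. Tannenbaum, ``Feedback stabilization of linear dynamical plants with uncertainty in the gain factor,'' \emph{Int. J. Control}, vol.~32, pp.~1--16, 1980.
\bibitem{moreau} L. Moreau, ``Stability of continuous-time distributed consensus algorithms,'' in \emph{Proc. 43rd IEEE Conf. Decision and Control}, 2004.
\bibitem{rado} R. Rado, ``A theorem on independence relations,'' \emph{Quart. J. Math.}, vol.~13, pp.~83--89, 1942.
\bibitem{wangdavison} S.-H. Wang and E. J. Davison, ``On the stabilization of decentralized control systems,'' \emph{IEEE Trans. Autom. Control}, vol.~18, pp.~473--478, 1973.
\bibitem{chen} J. Chen, R. J. Patton, and H.-Y. Zhang, ``Design of unknown input observers and robust fault detection filters,'' \emph{Int. J. Control}, vol.~63, pp.~85--105, 1996.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{le:leader}}\label{app}
The class of networks in $\mathbb G_\kappa$ is invariant under shifts and rescalings of time, so we may take $t_0=0$ and $\chi=1$. The quantity $\max_i|\delta_i|$ is nonincreasing. Suppose that it is at most $1$ at time $0$, and put $g_i=e^{\kappa Nt}(1-\delta_i)\ge0$. Then $g_o=e^{\kappa Nt}\ge1$, and for $i\ne o$,
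\[
\dot g_i=\Big(\kappa N-\sum_ja_{ij}\Big)g_i+\sum_ja_{ij}g_j\ge\sum_ja_{ij}g_j .
\]
In particular, all $g_i$ are nondecreasing.

Suppose that $g_j(t)\ge b$ for all $j$ in a proper subset $S$ containing $o$. At each later time, some node outside $S$ receives from $S$ with weight at least $1$. Hence $\sum_{i\notin S}g_i(t+1)\ge b$, and some $i\notin S$ has $g_i(t+1)\ge b/N$. Starting from $S=\{o\}$, we obtain $g_i(N)\ge N^{-N}$ for all $i$. That is,
\[
\delta_i(N)\le1-N^{-N}e^{-\kappa N^2}.
\]
The same bound holds for $-\delta_i(N)$. So the maximum norm contracts by a factor depending only on $N$ and $\kappa$ over every interval of length $N$, which proves the lemma. \qed

\end{document}
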